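# Two sparsity barriers in adversarially-trained linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression trained against $\ell_\infty$ attacks is commonly viewed as a relative of the lasso. We determine where the resemblance ends, for bounded designs with $n$ samples, $m$ features, $s$ relevant features and Gaussian noise. First, at bounded signal-to-noise ratio, adversarial training selects the correct variables under the usual lasso conditions up to $s\asymp(n/\log m)^{2/3}$. This is sharp: at that order, on an orthogonal $\pm1$ design, its whole regularization path can miss the true support. Second, it attains the lasso prediction rate uniformly in the signal size up to $s\asymp(n/\log m)^{1/2}$, and no further. Beyond this point we find the order of its worst-case error, which improves the known upper bounds. In an explicit example where the lasso is consistent, no radius does asymptotically better than interpolating the noise. All lower bounds allow the radius to be chosen in hindsight.

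## 1 Introduction

Small, deliberately chosen changes to the inputs can ruin an accurate predictor, and a standard remedy is to train against the worst such change [7]. In linear regression the remedy can be analysed exactly. Given data $(x_i,y_i)\in\mathbb R^m\times\mathbb R$, $\ell_\infty$-adversarial training with radius $\delta$ minimizes

$$R(\beta)=\frac1n\sum_{i=1}^n\max_{\|\Delta x_i\|_\infty\le\delta}\big(y_i-(x_i+\Delta x_i)^\top\beta\big)^2=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta\|\beta\|_1\big)^2 .$$

The second expression is the dual formulation [8]. Ribeiro, Zachariah and Schön [1] drew two conclusions from it. The method is robust regression with a sample-wise uncertainty set, just as the square-root lasso is robust regression with a feature-wise one [9], and its paths are sparse and look like lasso paths. Unlike the lasso, however, it interpolates the data for a whole interval of small radii.

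Later work supported the first conclusion with lasso-type error bounds [2, 3, 5]. This paper asks how far such results can go. We show that the analogy fails even for orthogonal features and Gaussian noise, and we locate the failure up to constant factors.

### 1.1 Setup

Let $y=X\beta^*+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$. The design $X\in[-1,1]^{n\times m}$ is fixed, $m\ge n$, and $\Sigma=X^\top X/n$. The support $S$ of $\beta^*$ is nonempty and has at most $s$ elements. A *solution* is any minimizer of $R$. Put

$$\delta_0=\sqrt{\frac{\log m}{n}},\qquad \rho=s\delta_0^2,\qquad \mathcal E(\beta)=\frac1n\|X(\beta-\beta^*)\|_2^2 .$$

We use the two standard conditions of lasso theory.

- **Incoherence, $\mathrm I(K)$:** $\|\Sigma_{SS}^{-1}\|_{\infty\to\infty}\le K$ and $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le1-1/K$ for all $j\notin S$.
- **Restricted eigenvalue, $\mathrm{RE}(s,\kappa)$:** $\|Xu\|_2\ge\kappa\sqrt n\|u\|_2$ whenever $\|u_{T^c}\|_1\le3\|u_T\|_1$ for some $|T|\le s$.

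Under the first, the lasso recovers the signs of $\beta^*$ once the nonzero coefficients exceed $C\sigma\delta_0$ in modulus, whatever $s$ is [10]. Under the second, its error is $O(\rho\sigma^2)$, whatever the size of $\beta^*$ [11]. The square-root lasso has the same error when $\rho$ is small [12].

For $n=2^d$, let $H_n$ be the Walsh–Hadamard matrix, with entries $(-1)^{i\cdot j}$ for $i,j\in\mathbb F_2^d$. It has $\Sigma=I$, so both conditions hold with $K=\kappa=1$. On this design the lasso is soft thresholding.

### 1.2 Summary of the contributions

**C-1.** *Variable selection by adversarial training works up to sparsity $(n/\log m)^{2/3}$, and can fail at that order.*

**Theorem 1.** Let $s=|S|$.

(a) For each $K\ge1$ there are $c,C>0$ with the following property. Suppose that $\mathrm I(K)$ holds and

$$\|\beta^*\|_2\le K\sigma,\qquad \min_{j\in S}|\beta_j^*|\ge C\sigma\delta_0,\qquad s\le c\,(n/\log m)^{2/3}.$$

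Then, with probability at least $1-C/m$, every solution at $\delta=16K\delta_0$ has the same support and signs as $\beta^*$.

(b) There are absolute constants $c,C>0$ and, for $X=H_n$ with $n$ large, vectors $\beta^*$ with

$$\|\beta^*\|_2\le\sigma,\qquad \min_{j\in S}|\beta^*_j|\ge c\sigma/\sqrt s\gg\sigma\delta_0,\qquad s\le C(n/\log n)^{2/3},$$

such that, with probability tending to one, no solution at any radius $\delta\ge0$ has support $S$.

In (b), the lasso and the square-root lasso recover $S$ with probability tending to one.

**C-2.** *The lasso prediction rate holds for signals of every size up to sparsity $(n/\log m)^{1/2}$. Beyond it, the price is an additional term $\rho^2\|\beta^*\|_2^2$.*

**Theorem 2.**

(a) For each $\kappa>0$ there are $c,C>0$ with the following property. Suppose that $\mathrm{RE}(s,\kappa)$ holds and $\rho\le c$. With probability at least $1-C/m$, every solution at $\delta=6\delta_0$ satisfies

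$$\mathcal E(\hat\beta)\le C\big(\rho\sigma^2+\rho^2\|\beta^*\|_2^2\big).$$

If also $s\le c\sqrt{n/\log m}$, the bound improves to $C\rho\sigma^2$.

(b) There are absolute constants $c,C>0$ with the following property. Let $n$ be a power of two, $m\ge n^2$, $\rho\le c$ and $s\ge C\sqrt{n/\log m}$. There is a design $X\in\{\pm1\}^{n\times m}$ satisfying $\mathrm{RE}(s,2/5)$ and, for every $B\ge\sigma$, an $s$-sparse $\beta^*$ with $\|\beta^*\|_2=B$, such that with probability at least $1-C/m$ every solution at every $\delta\ge0$ satisfies

$$\mathcal E(\hat\beta)\ge c\min\{\sigma^2,\ \rho\sigma^2+\rho^2B^2\}.$$

The radius $\delta=0$ always gives $\mathcal E\le\|\varepsilon\|_2^2/n$. Hence the lower bound is attained, up to constants, for every $B\ge\sigma$.

### 1.3 Related work

**Adversarial training in linear models.** Ribeiro, Zachariah, Bach and Schön [2] found the exact interpolation threshold and proved a slow prediction rate. The closest result is that of Xie and Huo [3], who obtained $\mathcal E\lesssim\rho\sigma^2+\rho\|\beta^*\|_2^2$ under the restricted eigenvalue condition. The Wasserstein extension in [5] has a corresponding term $\delta^2\|\beta^*\|_1^2$. Theorem 2 reduces the signal-dependent term of [3] by a factor $\rho$ and shows that no further reduction is possible. In nonparametric regression, Peng [6] proves suboptimality at a prescribed large radius, whereas here the radius is free.

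**Adversarial training and sparsity.** Selection was studied in fixed dimension in [4]. A non-asymptotic analysis by the primal-dual witness method of Wainwright [10] is proposed as future work in [3]. Theorem 1 carries it out and finds its limit.

**Borrowed ideas.** Lower bounds for $\ell_1$ methods that cover all tuning parameters, or that exploit large signals, appear in [14, 15]. The curvature argument in Section 3.3 is adapted from Belloni and Chernozhukov [13], for whom a square-root sparsity condition suffices in quantile regression with bounded regressors. The examples use subgroup indicators, familiar from the discrete uncertainty principle [16], and a pair of bent functions whose product is bent [17].

## 2 Adversarial training and sparsity

Rescaling $y$ rescales the solutions, so all proofs take $\sigma=1$. For $a,a'\in\mathbb R^n$ write

$$\langle a,a'\rangle=\tfrac1na^\top a',\qquad |a|_2=\langle a,a\rangle^{1/2},\qquad |a|_1=\tfrac1n\|a\|_1,\qquad |a|_X=\max_j|\langle X_j,a\rangle|,$$

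where $X_j$ is the $j$th column. Then $|a|_X\le|a|_1\le|a|_2$. Let $P$ be the orthogonal projection onto the span $V$ of the columns in $S$.

Write $z\in\operatorname{Sgn}(r)$ if $|z_i|\le1$ and $z_ir_i=|r_i|$ for all $i$. This relation is monotone: if also $z'\in\operatorname{Sgn}(r')$, then $\langle z-z',r-r'\rangle\ge0$. To a vector $\beta$ we attach

$$h=X(\beta-\beta^*),\qquad r=y-X\beta=\varepsilon-h,\qquad \tau=\delta\|\beta\|_1,\qquad \lambda=\delta(|r|_1+\tau).$$

Both $|r|_2$ and $|r|_1+\tau$ are at most $\sqrt{R(\beta)}$. The next lemma is a subgradient calculation of the kind used in [1, 2].

**Lemma 3.** A vector $\beta$ is a solution if and only if there are $z\in\operatorname{Sgn}(r)$ and $v\in\operatorname{Sgn}(\beta)$ with

$$\tfrac1nX^\top(r+\tau z)=\lambda v. \tag{1}$$

If this holds with $\lambda>0$, every solution $\beta'$ at the same radius satisfies $v^\top\beta'=\|\beta'\|_1$.

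*Proof.* Put $a_i=|r_i|+\tau$, so that $a_iz_i=r_i+\tau z_i$. By the chain and sum rules, the subgradients of $R/2$ are exactly the vectors $\lambda v-X^\top(r+\tau z)/n$. This proves the first claim.

Let $a',r'$ belong to $\beta'$. From $a_i'\ge z_ir_i'+\delta\|\beta'\|_1$ and (1) we get $\langle a,a'-a\rangle\ge\lambda(\|\beta'\|_1-v^\top\beta')$. The second claim follows because $R(\beta')-R(\beta)\ge2\langle a,a'-a\rangle$. ∎

Let $e=\operatorname{sign}(\varepsilon)$ and $\mu=\sqrt{2/\pi}$. Gaussian concentration and Hoeffding's inequality give, with probability at least $1-7/m$,

$$|\varepsilon|_X\le2\delta_0,\qquad |e|_X\le2\delta_0,\qquad \big||\varepsilon|_1-\mu\big|\le2\delta_0,\qquad |\varepsilon|_2\le1+2\delta_0. \tag{2}$$

We work on this event throughout. The hypotheses of the theorems force $\delta_0$ to be small, so $3/4\le|\varepsilon|_1\le1$ and $|\varepsilon|_2\le2$.

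Equation (1) says that a solution is a lasso solution for the modified response $y+\tau z$. This suggests where the exponent $2/3$ comes from. Shrinkage leaves a bias of mean square $\rho$ in the residual. For orthogonal features that bias is uncorrelated with the irrelevant ones, but taking signs can create correlations of order $\rho$. These are multiplied by $\tau\approx\sqrt\rho$ and compete with $\lambda\approx\delta_0$. They win when $\rho^{3/2}\gtrsim\delta_0$, that is, when $s\gtrsim\delta_0^{-4/3}$. The rest of the section makes both directions rigorous.

### 2.1 Example: Walsh–Hadamard features

Let $X=H_n$ and $\eta=1/500$. Let $Q$ be the smallest power of two with $Q\ge32/\delta_0$. Let $p=2^{-\ell}$ be the smallest power of two with $p^3Q^2\ge(60/\eta)^2$. Define $k$ by $2^k=pQ$, and put $s=3pQ^2=3\cdot2^{\ell+2k}$. Then

$$p\asymp\delta_0^{2/3},\qquad s\asymp\delta_0^{-4/3}=(n/\log n)^{2/3},\qquad p\sqrt s>60/\eta. \tag{3}$$

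For large $n$ we have $\ell\ge1$, $k\ge2$ and $\ell+2k+2\le d$.

Split the first $\ell+2k+2$ bits of a row index as $(a,t_1,t_2,\xi,\xi')$, with $a\in\mathbb F_2^\ell$ and $\xi,\xi'\in\mathbb F_2^k$. Choose $M\in\mathbb F_2^{k\times k}$ with both $M$ and $I+M$ invertible. Multiplication by an element of $\mathbb F_{2^k}\setminus\mathbb F_2$ will do. Set

$$G=\{a=0\},\qquad F_1=(-1)^{t_1+\xi^\top\xi'},\qquad F_2=(-1)^{t_2+\xi^\top M\xi'},\qquad g=Q\,\mathbf 1_G\,(F_1+F_2+F_1F_2).$$

Let $S$ consist of the $s$ column indices that are supported on these bits and have a nonzero $(t_1,t_2)$-part. The construction has three properties.

1. **$g=X_Sw$ for some $w\in\{\pm1\}^S$.** For invertible $N$, averaging first over $\xi$ shows that all $4^k$ Fourier coefficients of $(-1)^{\xi^\top N\xi'}$ have modulus $2^{-k}$. The $2^\ell$ coefficients of $\mathbf 1_G$ equal $2^{-\ell}$. The three summands have different $(t_1,t_2)$-frequencies, and $Q=2^{k+\ell}$.
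2. **The sign of $g$ is unbalanced.** The set $G$ has $pn$ rows. On a quarter of them $g=3Q$, and on the others $g=-Q$.
3. **$\mathbf 1_G$ is an average of columns outside $S$.** These are the $2^\ell$ columns supported on the $a$-bits. Entrywise multiplication by any of them permutes the columns in $S$, so multiplication by $\mathbf 1_G$ commutes with $P$.

Put $b=\eta/\sqrt s$. Let $\beta^*_j=bw_j$ on one half of $S$ and $\beta^*_j=7bw_j$ on the other half. Then $\|\beta^*\|_1=4sb$, $\|\beta^*\|_2=5\eta$ and $\delta_0=o(b)$.

On the event (2), soft thresholding at $2\delta_0$ recovers $S$. This lasso solution has a nonzero residual, so it also lies on the square-root lasso path.

### 2.2 Proof of Theorem 1(b)

The variables $\tilde\varepsilon_j=\langle X_j,\varepsilon\rangle$ are independent $N(0,1/n)$. Each exceeds $\frac34\delta_0$ in modulus with probability $n^{-9/32+o(1)}$. Also $pn\to\infty$. So, with probability tending to one, (2) holds together with

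$$\#\{j\notin S:|\tilde\varepsilon_j|\ge\tfrac34\delta_0\}\ge n^{0.7},\qquad |\mathbf 1_G\,\varepsilon|_2\le2\sqrt p. \tag{4}$$

These events do not involve $\delta$, and the remaining argument is deterministic for large $n$.

Suppose that a solution $\hat\beta$ at some radius has support $S$. Put $\tilde z_j=\langle X_j,z\rangle$, so that $\|\tilde z\|_2=|z|_2\le1$. Equation (1) becomes

$$\hat\beta_j=\beta_j^*+\tilde\varepsilon_j+\tau\tilde z_j-\lambda v_j\quad(j\in S),\qquad\quad |\tilde\varepsilon_j+\tau\tilde z_j|\le\lambda\quad(j\notin S). \tag{5}$$

Since $R(\hat\beta)\le R(0)\le9$, we have $|r|_1+\tau\le3$ and $|h|_2\le5$. Hence $\|\hat\beta\|_1\le6\sqrt s$. By (2), both $|P\varepsilon|_2$ and $|Pe|_2$ are at most $2\sqrt\rho=o(1)$. As $h\in V$, we get $|r|_1\ge\langle e,r\rangle\ge|\varepsilon|_1-|Pe|_2|h|_2\ge1/2$. Thus

$$\lambda/3\le\delta\le2\lambda .$$

**Step 1: $\lambda\ge\delta_0/2$.** Otherwise $\tau^2\le36\rho=O((\log n/n)^{1/3})$. But each index counted in (4) would have $\tau|\tilde z_j|\ge\delta_0/4$ by (5). This gives $\tau^2\ge n^{0.7}\delta_0^2/16\ge n^{-0.3}/16$, a contradiction.

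**Step 2: $\tau$ is of order $\lambda\sqrt s$.** Take the inner product of (1) with $\hat\beta-\beta^*$. Monotonicity gives $\langle z-e,h\rangle\le0$, so

$$\lambda(\|\hat\beta\|_1-\|\beta^*\|_1)\le\langle\varepsilon+\tau e,h\rangle-|h|_2^2\le\tfrac14|P(\varepsilon+\tau e)|_2^2\le16s\delta_0^2 .$$

By Step 1, $\|\hat\beta\|_1\le4sb+32s\delta_0\le5sb$. Therefore $\tau\le10\eta\lambda\sqrt s$ and $\tau\sum_{j\in S}|\tilde z_j|\le\lambda s/50$.

For $j\in S$, multiplying (5) by $v_j$ gives

$$0<|\hat\beta_j|\le v_j\beta_j^*+2\delta_0+\tau|\tilde z_j|-\lambda. \tag{6}$$

Summing over the half of $S$ where $|\beta_j^*|=b$ yields $\frac{24}{25}\lambda\le b+2\delta_0$, so $\lambda\le2b$. Then (5) gives $\|\hat\beta\|_1\ge4sb-s(2\delta_0+1.02\lambda)\ge sb$. Altogether,

$$\eta\lambda\sqrt s/3\le\tau\le10\eta\lambda\sqrt s. \tag{7}$$

**Step 3: on most of $G$, the residual has the sign of $g$.** If $j\in S$ and $v_j\ne w_j$, then (6) forces $\tau|\tilde z_j|\ge\lambda$. Hence $\lambda\|v_S-w\|_2\le2\tau$. By (5),

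$$r-\lambda g=(I-P)\varepsilon-\tau Pz+\lambda X_S(v_S-w).$$

Using property 3, (4), (7), $s=3pQ^2$ and $\lambda Q\ge16$, we obtain

$$|\mathbf 1_G(r-\lambda g)|_2\le2\sqrt p+3\tau\le\big(\tfrac18+30\sqrt3\,\eta\big)\lambda Q\sqrt p\le\tfrac14\lambda Q\sqrt p .$$

So $|r_i-\lambda g_i|\ge\lambda Q$ on at most a sixteenth of $G$. On the rest of $G$, $z_i=\operatorname{sign}(g_i)$. Property 2 now gives $\langle\mathbf 1_G,z\rangle\le-p/2+p/8\le-p/4$.

**Step 4: an irrelevant feature violates optimality.** Average the inequality in (5) over the columns in property 3. This gives $\tau p/4\le\lambda+2\delta_0\le5\lambda$. With (7) it implies $p\sqrt s\le60/\eta$, contradicting (3). ∎

### 2.3 Proof of Theorem 1(a)

We need two probabilistic tools. The first is the Gaussian Hölder inequality of Chen, Dafnis and Paouris [18, Theorem 1]. If a centered Gaussian vector $(\gamma_i)$ has covariance $T\preceq2\operatorname{diag}(T)$, then for nonnegative measurable functions $f_i$,

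$$\mathbb E\prod_if_i(\gamma_i)\le\prod_i\big(\mathbb Ef_i(\gamma_i)^2\big)^{1/2}. \tag{8}$$

The second counts sign changes.

**Lemma 4.** With probability at least $1-1/m$, for all $a,a'\in V$ with $|a|_2,|a'|_2\le1$, the fraction of indices $i$ with $\varepsilon_i$ in the closed interval between $a_i$ and $a_i'$ is at most $2|a-a'|_2+C\rho$. Here $C$ is absolute.

*Proof.* The unit ball of $(V,|\cdot|_2)$ has an $n^{-3/2}$-net with at most $(3n^{3/2})^s$ points. It approximates each coordinate to within $1/n$. For a pair $a,a'$ of net points, let $N$ count the indices with $\varepsilon_i$ within $1/n$ of the corresponding interval.

Then $N$ is a sum of independent indicators, $\mathbb EN\le n|a-a'|_2+2$, and $\mathbb E\exp(N)\le\exp(2\mathbb EN)$. So $\mathbb P(N>2\mathbb EN+t)\le\exp(-t)$. Take $t=2s\log(3n^{3/2})+\log m$, apply a union bound over pairs, and use $m\ge n$. ∎

Below, $\lesssim$ hides constants depending only on $K$. Both $\rho$ and $\rho^{3/2}/\delta_0=s^{3/2}\delta_0^2$ are at most $c^{3/2}$, and so are as small as we wish. Put $w=\operatorname{sign}(\beta_S^*)$ and $g=X_S\Sigma_{SS}^{-1}w$. By symmetry, $\mathrm I(K)$ bounds the spectral norm of $\Sigma_{SS}^{-1}$ by $K$. It follows that

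$$|g|_2\le\sqrt{Ks},\qquad |g|_X\le1,\qquad |Pa|_2\le\sqrt{Ks}\,|a|_X,\qquad P_{ii}\le Ks/n\le\tfrac12 .$$

**Step 1: a restricted problem.** Let $b\in\mathbb R^S$ be any minimizer of the convex, coercive function

$$R_S(b)=\frac1n\sum_i\big(|y_i-(X_Sb)_i|+\delta|w^\top b|\big)^2 .$$

Define $h,r,\lambda$ as before, now with $\tau=\delta|w^\top b|$. As in Lemma 3, $X_S^\top(r+\tau z)/n=\lambda\theta w$ for some $z\in\operatorname{Sgn}(r)$ and $\theta\in\operatorname{Sgn}(w^\top b)$. Equivalently,

$$h=P\varepsilon+\tau Pz-\lambda\theta g. \tag{9}$$

Since $\delta\|\beta^*\|_1\lesssim\sqrt\rho$, we have $R_S(b)\le R_S(\beta_S^*)\le9$. Thus $\lambda\le3\delta$ and $|h|_2\le5$. The identity $w^\top b=\|\beta^*\|_1+\langle g,h\rangle$ gives $\tau\lesssim\sqrt\rho$, and then (9) gives $|h|_2\lesssim\sqrt\rho$.

Consequently $|\langle g,h\rangle|\lesssim s\delta_0$, whereas $\|\beta^*\|_1\ge Cs\delta_0$. For large $C$ we get $w^\top b>0$ and $\theta=1$. With $\lambda_0=\mu\delta$, (2) gives $|\lambda-\lambda_0|\lesssim\delta_0\sqrt\rho$. In particular $\frac34\delta\le\lambda\le\delta$.

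**Step 2: signs of a Gaussian residual.** Put $h^0=P\varepsilon-\lambda_0g$ and $z^0=\operatorname{sign}(\varepsilon-h^0)$. Let $\bar z=\mathbb Ez^0$, the expectation being unconditional. With $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function,

$$\bar z_i=\psi\big(\lambda_0g_i/\sqrt{1-P_{ii}}\big).$$

We have $|\psi(x)|\le|x|$, $|\psi(x)-\mu x|\le x^2$ and $|x\psi'(x)|\le1$. The last bound gives $|\bar z_i-\psi(\lambda_0g_i)|\le P_{ii}$. Therefore

$$|\bar z|_2\lesssim\sqrt\rho,\qquad |\bar z-\mu\lambda_0g|_1\le\lambda_0^2|g|_2^2+s/n\lesssim\rho .$$

The vector $(I-P)\varepsilon$ has covariance $I-P\preceq2\operatorname{diag}(I-P)$. By (8) and Hoeffding's lemma,

$$\mathbb E\exp\Big(t\sum_iX_{ij}(z_i^0-\bar z_i)\Big)\le\exp(nt^2)\qquad\text{for all real }t.$$

Hence $|z^0-\bar z|_X\le3\delta_0$ with probability at least $1-2/m$. On this event,

$$|Pz^0|_2\lesssim\sqrt\rho,\qquad |z^0|_X\lesssim\delta_0+\rho .$$

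**Step 3: the actual signs are close to $z^0$.** By (9), $h-h^0=\tau Pz-(\lambda-\lambda_0)g$. Take the inner product with $h-h^0\in V$ and use monotonicity in the form $\langle z-z^0,h-h^0\rangle\le0$. This gives

$$|h-h^0|_2\le\tau|Pz^0|_2+|\lambda-\lambda_0|\,|g|_2\lesssim\rho .$$

If $z_i\ne z_i^0$, then $\varepsilon_i$ lies between $h_i$ and $h_i^0$. Lemma 4 yields $|z-z^0|_1\lesssim\rho$, so

$$\tau|z|_X\lesssim\delta_0\sqrt\rho+\rho^{3/2}.$$

For small $c$ this implies $\tau|z|_X\le\delta_0$. Thus $\zeta=X^\top(\varepsilon+\tau z)/n$ satisfies $\|\zeta\|_\infty\le3\delta_0\le\lambda/(4K)$.

**Step 4: optimality in the full problem.** We have $b-\beta_S^*=\Sigma_{SS}^{-1}(\zeta_S-\lambda w)$, whose entries are at most $32K^2\delta_0$ in modulus. So $\operatorname{sign}(b)=w$ for large $C$. For $j\notin S$,

$$|\langle X_j,r+\tau z\rangle|=\big|\zeta_j-\Sigma_{jS}\Sigma_{SS}^{-1}(\zeta_S-\lambda w)\big|\le\frac{\lambda}{2K}+\Big(1-\frac1K\Big)\lambda<\lambda .$$

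Hence $b$, extended by zeros, satisfies (1) with $v_S=w$ and $|v_j|<1$ off $S$.

By Lemma 3, any solution $\beta'$ vanishes off $S$ and has $\|\beta'\|_1=w^\top\beta'_S$. So $\beta'_S$ also minimizes $R_S$. The argument above covers every minimizer of $R_S$, and therefore $\operatorname{sign}(\beta_S')=w$. ∎

## 3 Overparameterized models

The prediction barrier comes from the interpolation phenomenon of [1]. A small radius fits most of the noise exactly. A larger radius shrinks a signal heavily if that signal is concentrated on few samples. Above the square-root sparsity level, every radius has one of these two defects.

**Proposition 5.** Suppose that $\|X^\top\alpha\|_\infty\ge q\|\alpha\|_1$ for all $\alpha\in\mathbb R^n$. For any $y$ and any $0\le\delta<q$, every solution has at most $n\delta/q$ nonzero residuals.

**Proposition 6.** Suppose that $f=X\beta^*$ equals $B\sqrt s\,\mathbf 1_A$, where $B>0$ and $|A|=n/s$. If $s\delta\ge4$, every solution with $|h|_2\le B/2$ satisfies $\tau\ge\delta B\sqrt s/2$ and

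$$\tau\big(|\varepsilon|_1-2|h|_2+\tau/2\big)\le\langle\varepsilon,f\rangle+(B+|\varepsilon|_2)\,|h|_2. \tag{10}$$

**Proposition 7.** Under the conditions of Theorem 2(b), let $s_0\in(s/2,s]$ be a power of two. There is an $X\in\{\pm1\}^{n\times m}$ such that:

- $\mathrm{RE}(s,2/5)$ holds;
- the hypothesis of Proposition 5 holds with $q=c_0\delta_0$, for an absolute $c_0>0$;
- the first $s_0$ columns sum to $s_0\mathbf 1_A$, where $|A|=n/s_0$.

*Proof of Theorem 2(b).* Take this design, with $\beta^*_j=B/\sqrt{s_0}$ on the first $s_0$ coordinates and zero elsewhere. With probability at least $1-C/m$, three events hold: (2), the bound $\langle\varepsilon,f\rangle\le2\delta_0B$, and $\#\{i:|\varepsilon_i|<1/4\}\le n/4$. The last follows from $\mathbb P(|\varepsilon_i|<1/4)<1/5$ and Hoeffding's inequality.

If $\delta\le q/2$, Proposition 5 gives $h_i=\varepsilon_i$ on at least $n/2$ samples. Hence $|h|_2\ge1/8$.

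If $\delta>q/2$, then $s_0\delta\ge4$ for large $C$. Either $|h|_2>1/8$, or Proposition 6 applies with $s_0$ in place of $s$. In the latter case put $\theta=q\sqrt{s_0}/4$. Then $\tau\ge\theta B$, and (10) gives

$$\tfrac12\theta B(1+\theta B)\le2\delta_0B+3B|h|_2 .$$

As $s_0$ is large, $2\delta_0\le\theta/4$, so $|h|_2\ge(\theta+\theta^2B)/12$. Since $\theta^2\ge c_0^2\rho/32$ and $\mathcal E=|h|_2^2$, the claim follows. ∎

*Remark.* Proposition 5 gives exact interpolation for $\delta<q/n$, in line with [1, Theorem 2]. We do not use the explicit range in [1, Proposition 4], which would give interpolation for all $\delta<1$ on full-rank $\pm1$ designs. That range is too large: for $X=H_2$ and $y=(2,0)$, the interpolator has risk $4\delta^2$ while $R(0)=2$. The correct threshold is in [2].

### 3.1 Example: a conjunction of bits

Before proving the propositions, we apply them to an explicit design. Let $X=H_n$, let $s\le n$ be a power of two, and let $S$ contain the column indices supported on the first $\log_2s$ bits. Put $\beta^*=(B/\sqrt s)\mathbf 1_S$. Then $X\beta^*=B\sqrt s\,\mathbf 1_A$, where $A$ is the set of rows on which those bits all vanish.

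**Corollary 8.** If $s/\sqrt n\to\infty$ and $sB/(n\sigma)\to\infty$, then the infimum of $\mathcal E(\hat\beta)/\sigma^2$ over all radii and all solutions tends to $1$ in probability.

Thus the best radius is asymptotically no better than interpolation. In contrast, soft thresholding at $2\sigma\delta_0$ has error at most $16\rho\sigma^2$ on the event (2). For $s\asymp\sqrt n\log n$ and $B=\sigma\sqrt n$, this is $O(\sigma^2\log^2n/\sqrt n)$. A polylogarithmic signal already separates the methods: take $s\asymp n/\log^2n$ and $B=\sigma\log^3n$.

*Proof.* We may take $q=n^{-1/2}$, because $\|H_n^\top\alpha\|_\infty\ge\|\alpha\|_2\ge\|\alpha\|_1/\sqrt n$. Fix $t\in(0,1)$.

For $\delta\le tq$, Proposition 5 and the Cauchy–Schwarz inequality give

$$|h|_2^2\ge|\varepsilon|_2^2-\Big(\frac tn\sum_i\varepsilon_i^4\Big)^{1/2}=1-\sqrt{3t}+o_{\mathbb P}(1).$$

For $\delta>tq$, work on (2) and the event $\langle\varepsilon,f\rangle\le2\delta_0B$, and suppose $|h|_2\le1$. For large $n$, Proposition 6 gives $\tau\ge\frac t2B\sqrt{s/n}\to\infty$. Then (10) yields $\tau^2/4\le3B$, so $t^2sB/n\le48$. This is false for large $n$.

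Letting $t\downarrow0$ proves the lower bound. The radius $\delta=0$ has error $|\varepsilon|_2^2\to1$. ∎

### 3.2 Proofs of Propositions 5, 6 and 7

*Proof of Proposition 5.* Let $N$ be the number of nonzero residuals. By (1),

$$q(\|r\|_1+N\tau)\le q\|r+\tau z\|_1\le\|X^\top(r+\tau z)\|_\infty\le n\lambda=\delta(\|r\|_1+n\tau).$$

If $\tau=0$, this forces $r=0$. Otherwise it gives $qN\le\delta n$. ∎

*Proof of Proposition 6.* We have $|f|_2=B$ and $|f|_1=B/\sqrt s$. Since the entries of $X$ lie in $[-1,1]$,

$$\|\hat\beta\|_1\ge\|X\hat\beta\|_\infty\ge s\langle\mathbf 1_A,f+h\rangle\ge\sqrt s\,(B-|h|_2)\ge B\sqrt s/2 .$$

Hence $\tau\ge\delta B\sqrt s/2\ge2|f|_1$. The inner product of (1) with $\hat\beta$ gives

$$\tau(|r|_1+\tau)=\langle\varepsilon-h+\tau z,\,f+h\rangle\le\langle\varepsilon,f\rangle+(B+|\varepsilon|_2)|h|_2+\tau(|f|_1+|h|_2).$$

Now use $|r|_1\ge|\varepsilon|_1-|h|_2$ and $|f|_1\le\tau/2$. ∎

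*Proof of Proposition 7.* Let $X=[W\ Z]$. Here $W$ consists of the $s_0$ columns of $H_n$ supported on the first $\log_2s_0$ bits, and $Z$ has $N=m-s_0$ columns of independent uniform signs. The third property holds by construction.

For the second, we use a theorem of Giannopoulos and Hartzoulaki [19]. For $n$ large and $n\log^2n<N\le2^n$, with probability at least $1-\exp(-n)$, the convex hull of the vectors $\pm Z_j$ contains

$$c_1\big\{x:\|x\|_\infty\le1,\ \|x\|_2\le\sqrt{\log(N/n)}\big\},$$

where $c_1>0$ is absolute. Our parameters meet these conditions, and $\log(N/n)\ge\frac14\log m$. So the hull contains the cube $[-c_0\delta_0,c_0\delta_0]^n$ with $c_0=c_1/2$. Comparing support functions gives $\|Z^\top\alpha\|_\infty\ge c_0\delta_0\|\alpha\|_1$.

For the first, we follow [20, 11]. For a fixed unit vector $u=(u',u'')$,

$$|Xu|_2^2=\|u'\|_2^2+2\langle Wu',Zu''\rangle+|Zu''|_2^2 .$$

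The inner product is a sum of independent signs whose squared weights total at most $1/n$. The last term is an average of independent subexponential variables with mean $\|u''\|_2^2$. By the inequalities of Hoeffding and Bernstein, $\big||Xu|_2^2-1\big|\le0.09$ except with probability $4\exp(-c_2n)$.

Apply this to $1/4$-nets of the unit spheres on all supports of size $101s$. They have at most $(9m)^{101s}$ points in total, and passing from net to sphere at most doubles the deviation. Since $\rho$ is small, with probability at least $3/4$ we get $0.9\le|Xu|_2\le1.1$ for all $101s$-sparse unit vectors.

Now let $\|u_{T^c}\|_1\le3\|u_T\|_1$ with $|T|\le s$. Split $T^c$ into blocks $T_1,T_2,\dots$ of size $100s$, in decreasing order of $|u_j|$. Then $\sum_{k\ge2}\|u_{T_k}\|_2\le\|u_{T^c}\|_1/(10\sqrt s)\le0.3\|u_T\|_2$. Hence

$$|Xu|_2\ge0.57\|u_{T\cup T_1}\|_2,\qquad \|u\|_2\le1.3\|u_{T\cup T_1}\|_2,$$

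which gives $\mathrm{RE}(s,2/5)$. The two random events hold together with positive probability. ∎

### 3.3 Proof of Theorem 2(a)

Consider any $\beta$ with $R(\beta)\le R(\beta^*)$. Put

$$u=\beta-\beta^*,\qquad \Delta=\|\beta\|_1-\|\beta^*\|_1,\qquad \tau_*=\delta\|\beta^*\|_1,\qquad \lambda_*=\delta(|\varepsilon|_1+\tau_*).$$

We have $|r|_1=|\varepsilon|_1-\langle e,h\rangle+D(h)$, where

$$D(h)=\frac2n\sum_i(e_ih_i-|\varepsilon_i|)_+\ge0 .$$

Expanding $R=|r|_2^2+2\tau|r|_1+\tau^2$ gives

$$R(\beta)-R(\beta^*)=|h|_2^2+2\delta\Delta(|r|_1-|\varepsilon|_1)+\delta^2\Delta^2+2\tau_*D(h)-2\langle\varepsilon+\tau_*e,h\rangle+2\lambda_*\Delta .$$

The first three terms sum to at least $(|h|_2-\delta|\Delta|)^2$. By (2) and $\delta=6\delta_0$, we have $2|\varepsilon+\tau_*e|_X\le\lambda_*\le\delta(1+\tau_*)$. Also $\Delta\ge\|u_{S^c}\|_1-\|u_S\|_1$. Therefore

$$(|h|_2-\delta|\Delta|)^2+2\tau_*D(h)\le\lambda_*\big(3\|u_S\|_1-\|u_{S^c}\|_1\big).$$

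So $u$ lies in the restricted eigenvalue cone, and $\|u\|_1\le4\|u_S\|_1\le4\sqrt s|h|_2/\kappa$. For small $\rho$ this gives $\delta|\Delta|\le|h|_2/2$, whence

$$\tfrac14|h|_2^2+2\tau_*D(h)\le\frac{18\sqrt\rho}{\kappa}(1+\tau_*)|h|_2. \tag{11}$$

Dropping $D(h)$ and using $\tau_*\le6\sqrt\rho\,\|\beta^*\|_2$ proves the first bound.

For the second bound we keep $D(h)$. Let $t=600\sqrt\rho/\kappa$ and $L=4\sqrt s\,t/\kappa=2400s\delta_0/\kappa^2$. The additional sparsity assumption makes $L\le1$.

For fixed $u$ with $\|u\|_1\le L$, every $|h_i|$ is at most $1$. With $\phi$ the standard normal density,

$$\mathbb ED(h)=\frac2n\sum_i\int_0^{|h_i|}(|h_i|-x)\phi(x)\,dx\ge\phi(1)|h|_2^2\ge\tfrac15|h|_2^2 .$$

The functions $x\mapsto2(e_ix-|\varepsilon_i|)_+$ are $2$-Lipschitz, vanish at zero, and map $[-L,L]$ into $[0,2L]$. Symmetrization and contraction [21] give

$$\mathbb E\sup_{\|u\|_1\le L}\big(\mathbb ED(Xu)-D(Xu)\big)\le4L\sqrt{2\log(2m)/n}\le8L\delta_0 .$$

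By the bounded differences inequality, the supremum is at most $10L\delta_0=t^2/15$ with probability at least $1-1/m$.

Suppose that a solution has $|h|_2>t$. By convexity, the segment joining it to $\beta^*$ contains a point with $R(\beta)\le R(\beta^*)$ and $|h|_2=t$. At that point $\|u\|_1\le L$, so $D(h)\ge t^2/5-t^2/15\ge t^2/8$. Then (11) gives

$$\tfrac14(1+\tau_*)t^2\le\frac{18\sqrt\rho}{\kappa}(1+\tau_*)\,t .$$

The factor $1+\tau_*$ cancels and leaves $t\le72\sqrt\rho/\kappa$, a contradiction. ∎

## 4 Conclusion

Sample-wise and feature-wise robustness lead to the same sparse recovery guarantees only within limits. For bounded designs, adversarial training matches the lasso prediction rate for signals of every size up to sparsity $(n/\log m)^{1/2}$. At bounded signal-to-noise ratio, it matches the lasso's selection guarantee up to $(n/\log m)^{2/3}$. No rule for choosing the radius can improve either order.

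These are worst-case statements about fixed designs and in-sample error, and they do not assert failure for typical random features. The constants are large and have not been optimized. It remains open how the selection barrier moves as the signal-to-noise ratio grows.
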